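# The Price of Decorrelation: Minimax Rates for Policy Evaluation with Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay is usually justified as a way to break the correlations in a trajectory, so that temporal-difference (TD) learning sees nearly independent transitions. We determine what this does to the statistical difficulty of on-policy evaluation with $d$ linear features that represent the value function exactly. For all sufficiently large horizons $H$ and mixing times $\tau$, we find, up to logarithms, the minimax sample complexity of learning from a trajectory, from independent transitions, and from an unordered replay buffer. For $\sqrt H\le\tau\le H$, the three answers are $d\tau^3/\epsilon^2$, $d\tau^2H/\epsilon^2$ and $d\tau H^2/\epsilon^2$. Thus independent transitions can be less informative than correlated ones, and discarding the order of a buffer can cost a factor $H$, however often it is replayed. We also show that linear TD-learning with uniform replay is suboptimal even among methods that ignore the order. A clipped version whose sampling probabilities are within one percent of uniform is optimal among them.

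## 1 Introduction

Experience replay (Lin, 1992) is a central part of the deep Q-network of Mnih et al. (2015). Transitions are stored in a buffer and sampled at random, on the premise that correlation between consecutive samples impedes learning. Finite-time analyses of TD-learning appear to support this premise, since their bounds for Markovian data typically carry a mixing-time factor that is absent for independent data.

Lim and Lee (2024) studied this effect directly. For tabular on-policy TD-learning with buffer size $N$ and mini-batch size $L$, they bounded the persistent mean squared error by terms of order $L^{-1/2}$ and $(\tau/N)^{1/2}$. An upper bound for one algorithm leaves the underlying question open: does decorrelation make a value function easier to learn?

We answer this question for linear function approximation, with matching upper and lower bounds (Theorem 3.5). Independent transitions beat a trajectory when the mixing time is much larger than the horizon. When it is large but much smaller than the horizon, the trajectory wins, and shuffling it destroys information that no amount of replay can recover. The value function is exactly representable throughout, so this is not the familiar approximation bias of bootstrapping.

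We also identify an optimal way to replay. A rule that slightly favors states with large predicted absolute value attains the minimax rate for unordered buffers whenever $\tau\ge\sqrt H$ (Theorem 3.3). Uniform replay does not: at $\tau=H$, its error is at least of order $dH^{7/2}/N$, against the optimal $dH^3/N$ (Theorem 3.4). None of our upper bounds involves a minimum state probability or the conditioning of the features.

### 1.1 Related works

**Experience replay.** Nagaraj et al. (2020) showed that Markovian data cost a factor $\tau$ in agnostic least squares, and analyzed a replay scheme for Gaussian autoregressions. Nakul et al. (2026) designed a multiscale replay schedule for variational inequalities with a Markovian buffer. These works aim to recover the performance available with independent data.

Schaul et al. (2016) introduced priorities based on TD errors. Our priorities depend on predicted values, and we apply no importance correction. Fedus et al. (2020) observed that multi-step returns are unusually useful with large buffers. Our lower bound gives a setting in which information spanning several steps is necessary.

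**Non-asymptotic analysis of TD-learning.** Bhandari et al. (2018) and Srikant and Ying (2019) proved finite-time bounds for linear TD-learning. For independent transitions, Li et al. (2024) gave upper and lower bounds that involve the maximal feature leverage and differ by a factor $H$. Duan et al. (2024) obtained cubic horizon dependence for least-squares TD under uniformly bounded eigenfunctions. Instance-optimality results, such as that of Li, Lan and Pananjady (2023), concern the projected fixed point, which is defined by the law of one transition. They do not exclude gains from combining exact representability with temporal order.

Limitations of one-step data are known for approximation error (Mou et al., 2023) and for off-policy learning (Foster et al., 2022; Tkachuk et al., 2024). To our knowledge, the on-policy realizable separations proved here, and their exact rates, are new.

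**Techniques.** Our hard instances use the quadratic speedup of a random walk with a hidden direction (Diaconis et al., 2000). The upper bounds use blocking (Yu, 1994), offset inequalities (Liang et al., 2015), and a min–max Bellman criterion in the spirit of Antos et al. (2008). They also use the Dirichlet-form view of TD-learning (Ollivier, 2018). The priority rule was suggested by joint convexity of Bregman divergences (Bauschke and Borwein, 2001).

## 2 Preliminaries

### 2.1 Markov chain

Consider a finite, irreducible and aperiodic chain with kernel $P$ and stationary distribution $\mu$. It has mixing time at most $\tau$ if $\max_s d_{\rm TV}(P^\tau(s,\cdot),\mu)\le1/4$. In that case (Levin and Peres, 2017, Section 4.5),
$$
\max_s d_{\rm TV}(P^k(s,\cdot),\mu)\le2^{-\lfloor k/\tau\rfloor}.\tag{1}
$$
We write $\mu f$ for the stationary mean of $f$, and $\|f\|_\mu^2=\mu(f^2)$.

### 2.2 Markov decision process

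A fixed policy in a Markov decision process determines, at each state $s$, a joint law for the reward $r\in[-1,1]$ and the next state $s'$. The value function satisfies $V(s)=\mathbb E[r+\gamma V(s')\mid s]$. We assume $\gamma\ge1/2$ and set
$$
\beta=1-\gamma,\qquad H=1/\beta,\qquad \tau_*=\min\{\tau,H\},\qquad G=\min\{\tau^2,H\}.
$$
Each state has a feature vector $\phi(s)\in\mathbb R^d$ with Euclidean norm $|\phi(s)|\le1$.

**Definition 2.1.** For $R\ge dH$, the class $\mathcal C(d,H,\tau,R)$ consists of the problems in which

1. the mixing time is at most $\tau$;
2. $V=\phi^\top\theta^*$ for some $|\theta^*|\le R$;
3. the stationary mean reward is zero.

The radius $R$ affects sample complexity only logarithmically. The third condition removes the constant component of $V$. Together with (1), it gives $\mu V=0$ and $\|V\|_\infty\le4\tau_*$.

### 2.3 Temporal difference learning

An *observation* is a triple $(\phi(s),r,\phi(s'))$. Linear TD-learning averages the following update over a mini-batch of observations:
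$$
\theta\leftarrow\theta+\alpha\,\phi(s)\big(r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big).\tag{2}
$$
We compare three ways to receive $N$ observations.

- **Trajectory:** consecutive observations of the stationary chain, in order.
- **I.i.d.:** independent observations with $s\sim\mu$.
- **Buffer:** the same observations as in the trajectory model, given as a multiset.

The buffer model includes every method that fills a buffer and then replays it without using time stamps. Its priorities, updates and computation are otherwise unrestricted.

Let $N_{\rm traj}$, $N_{\rm iid}$ and $N_{\rm buf}$ be the least $N$ for which some estimator, in the respective model, satisfies $\mathbb E\|\widehat V-V\|_\mu^2\le\epsilon^2$ on all of $\mathcal C(d,H,\tau,R)$. Throughout, $c,C$ are positive universal constants and $\iota=\log(2NRH)$.

## 3 Main results

### 3.1 TD-learning with experience replay

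Sections 3.1–3.3 and Theorem 3.3 assume only that $V=\phi^\top\theta^*$ with $|\theta^*|\le R$, $R\ge1$, and that $\|V\|_\infty\le U-1$ for some $2\le U\le5H$. The choice $U=H+1$ is always valid. On $\mathcal C(d,H,\tau,R)$ we take $U=5\tau_*$.

Let $[x]$ denote $x$ clipped to $[-U,U]$, and put $f_\theta(s)=[\phi(s)^\top\theta]$. At update $k$, the buffer $B_k$ contains the last $N$ of the first $n_k$ transitions, for any deterministic schedule $n_k\ge N$. Taking $n_k=N+k$ gives the first-in-first-out scheme studied by Lim and Lee (2024). Taking $n_k=N$ gives a method in the buffer model.

**Algorithm 1: TD-learning with value-prioritized replay**

1. Set $\theta_0=0$.
2. For $k=0,\dots,T-1$:
   - Draw $L$ transitions independently from $B_k$, with probabilities proportional to $1+\rho f_{\theta_k}(s)^2$.
   - Let $g_k$ be their average of $\phi(s)\big([r+\gamma f_{\theta_k}(s')]-f_{\theta_k}(s)\big)$.
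   - Let $\theta_{k+1}$ be the projection of $\theta_k+\alpha g_k$ onto the ball of radius $R$.
3. Return $\widehat V=T^{-1}\sum_{k<T}f_{\theta_k}$.

We analyze two choices of $\rho$, each with an associated constant $K$:
$$
\begin{aligned}
\text{prioritized:}&\quad \rho=1/(500HU),& K&=HU;\\
\text{uniform:}&\quad \rho=0,& K&=HU+U^2\sqrt H.
\end{aligned}
$$
All priorities lie in $[1,1.01]$, so rejection sampling implements them without recomputing them over the buffer.

### 3.2 Analysis framework

Fix a function $f$ with values in $[-U,U]$ and a transition $(s,r,s')$. Let $y=[r+\gamma f(s')]$ and $y^*=r+\gamma V(s')$. Define
$$
u=f(s)-V(s),\qquad \xi=y^*-V(s),\qquad D=u-(y-y^*),\qquad w=1+\rho f(s)^2.
$$
The TD error is $\delta=y-f(s)=\xi-D$, and $\mathbb E[\xi\mid s]=0$. With $\lambda=1/(500K)$, set
$$
\mathcal Q=\beta u^2+D^2+\lambda u^2\xi^2,\qquad
\Phi(s)=\int_0^{f(s)-V(s)}x\big(1+\lambda(V(s)+x)^2\big)\,dx.
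$$

**Lemma 3.1.** There is a function $z(s)$ with $|z(s)|\le2|u|$ such that every transition satisfies
$$
-wu\delta\ \ge\ \tfrac14\mathcal Q+z(s)\xi+\gamma\big(\Phi(s)-\Phi(s')\big).
$$

The proof is in Appendix A.3. The last term telescopes along a trajectory. The term $\lambda u^2\xi^2$ in $\mathcal Q$ offsets the quadratic variation of the noise $z(s)\xi$. Prioritization allows this offset to be larger.

### 3.3 Bounds on noise

Write $\widehat{\mathbb E}$ for the average over a buffer.

**Lemma 3.2.** For any fixed window of $N$ consecutive transitions and any initial distribution, there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le CdK\iota/N$ such that, for all $f=f_\theta$ with $|\theta|\le R$,
$$
\widehat{\mathbb E}[wu\delta]\le-\tfrac18\widehat{\mathbb E}\mathcal Q+\Delta,
\qquad
\big|\widehat{\mathbb E}[w\phi(s)\xi]\big|^2\le\Delta.
$$

The proof is in Appendix A.4. The bounds are uniform in $\theta$, so they allow arbitrary dependence between the iterate and the buffer.

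### 3.4 Averaged iterate convergence

**Theorem 3.3.** Let $0<\alpha\le1/128$, and let $\|\cdot\|_{B_k}$ be the empirical $L^2$ norm over the starting states in $B_k$. Put
$$
\mathcal E=\frac{HR^2}{\alpha T}+\frac{\alpha HU}{L}+\frac{dHK\iota}{N}.
$$

1. For any initial distribution, with no mixing assumption,
$$\frac1T\sum_{k<T}\mathbb E\|f_{\theta_k}-V\|_{B_k}^2\le C\mathcal E.$$
2. If the chain is stationary with mixing time at most $\tau$, then
$$\mathbb E\|\widehat V-V\|_\mu^2\le C\mathcal E+\frac{CdU^2\tau\iota^2}{N}.$$

The proof is in Appendix A.5. More replay reduces the first two terms of $\mathcal E$ without new data. On $\mathcal C(d,H,\tau,R)$ with $\sqrt H\le\tau\le H$, the remaining error is $\tilde O(d\tau H^2/N)$ with priorities and $\tilde O(d\tau^2H^{3/2}/N)$ without them. The ordinary, unclipped update cannot improve on the second rate.

**Theorem 3.4.** Let $d\ge2$, $H\ge C$, $\sqrt H\le\tau\le H$ and $N\ge Cd\tau^3$. Run (2) from $\theta_0=0$, sampling uniformly with replacement from a fixed buffer of $N$ consecutive stationary transitions. Allow any deterministic step-sizes, batch sizes and number of updates. Let $\widehat\theta$ be any fixed linear combination of the iterates. Then some problem in $\mathcal C(d,H,\tau,R)$ has
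$$
\mathbb E\|\phi^\top\widehat\theta-V\|_\mu^2\ge c\,\frac{d\tau^2H^{3/2}}N.
$$

The proof is in Appendix A.6.

### 3.5 Minimax sample complexity

Our main theorem concerns all estimators.

**Theorem 3.5.** Let $d\ge2$, $\tau_*\ge C$ and $0<\epsilon\le\tau_*^{-1/2}$. Then
$$
N_{\rm traj}=\tilde\Theta\Big(\frac{d\,\tau_*^2\,\tau}{\epsilon^2}\Big),\qquad
N_{\rm iid}=\tilde\Theta\Big(\frac{d\,\tau_*^2\,G}{\epsilon^2}\Big),\qquad
N_{\rm buf}=\tilde\Theta\Big(\frac{d\,G^2\,\tau}{\epsilon^2}\Big).
$$
The upper bounds hide powers of $\log(R\tau/\epsilon)$, and the lower bounds hide only constants. The lower bound on $N_{\rm iid}$ holds even if the learner also observes the states.

The proofs are in Appendices A.7 and A.8.

The lower bounds have a simple mechanism. A walk with drift crosses a cycle of length $m$ in $O(m)$ steps. If the features hide its direction, its one-step statistics are those of a symmetric walk, which needs order $m^2$ steps. A value difference of size $h$ then produces a signal of size $h/m$ per step in the ordered data. Pooling the two directions cancels this signal down to $h(m^{-2}+H^{-1})$.

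### 3.6 Comparative analysis

Table 1 lists the rates of Theorem 3.5.

| Data | $\tau\le\sqrt H$ | $\sqrt H\le\tau\le H$ | $\tau\ge H$ |
|---|---|---|---|
| Trajectory | $\tau^3$ | $\tau^3$ | $\tau H^2$ |
| I.i.d. | $\tau^4$ | $\tau^2H$ | $H^3$ |
| Unordered buffer | $\tau^5$ | $\tau H^2$ | $\tau H^2$ |

*Table 1: Minimax sample complexity in units of $d/\epsilon^2$, up to logarithms.*

The last column matches the usual intuition that independence helps, although shuffling a buffer does not provide that benefit. In the other columns, independence hurts. At $\tau=\sqrt H$, the three rates are $H^{3/2}$, $H^2$ and $H^{5/2}$.

The buffer lower bound has two essential restrictions. First, the learner sees features rather than states. With tabular features, transition counts and the initial state are sufficient statistics, so order adds nothing. Second, the learner does not use temporal position. Multi-step replay, reverse replay and learning during eviction all use some of this information, and the bound does not cover them.

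## 4 Conclusion

We determined the minimax cost of decorrelation in realizable on-policy linear evaluation. Independent sampling is not always the best case, and an unordered buffer can require $H$ times as much data as the trajectory that filled it. Among unordered methods, a small change in replay probabilities can save a factor $\sqrt H$. Sharp rates for off-policy data, for control, and for buffers that retain partial order remain open.

## References

- Antos, Szepesvári and Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Bauschke and Borwein (2001). Joint and separate convexity of the Bregman distance. *Studies in Computational Mathematics*.
- Bhandari, Russo and Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
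- Diaconis, Holmes and Neal (2000). Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*.
- Duan, Wang and Wainwright (2024). Optimal policy evaluation using kernel-based temporal difference methods. *Annals of Statistics*.
- Fedus et al. (2020). Revisiting fundamentals of experience replay. *ICML*.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Levin and Peres (2017). *Markov Chains and Mixing Times*, second edition.
- Li, Lan and Pananjady (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- Li, Wu, Chi, Ma, Rinaldo and Wei (2024). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
- Liang, Rakhlin and Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
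- Lim and Lee (2024). Finite-time analysis of temporal difference learning with experience replay. *TMLR*. arXiv:2306.09746.
- Lin (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*.
- Mnih et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- Mou, Pananjady and Wainwright (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*.
- Nagaraj, Wu, Bresler, Jain and Netrapalli (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.
- Nakul, Li and Pananjady (2026). Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502.
- Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint.
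- Schaul, Quan, Antonoglou and Silver (2016). Prioritized experience replay. *ICLR*.
- Srikant and Ying (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Tkachuk, Weisz and Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.
- Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*.

## A Appendix

### A.1 Notations

We write $x_+=\max\{x,0\}$. Every supremum over $\theta$ below is of a function whose Lipschitz constant is polynomial in $NRH$. It can therefore be replaced, with additive error $1/N$, by a maximum over a net of log-cardinality $Cd\iota$. If $\mathbb Ee^{X_\theta}\le e$ at each point of the net, Jensen's inequality gives $\mathbb E\max_\theta(X_\theta)_+\le Cd\iota$. We call this the *net argument*. It applies equally to pairs of parameters.

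### A.2 Technical lemmas

Let $b=\tau\lceil2\log_2N\rceil$. By (1) and successive coupling, at most $N$ segments of a stationary trajectory, separated by gaps of $b$ steps, are jointly within total variation $1/N$ of independent segments.

**Lemma A.1.** Let $Z_\theta$ be functions of an observation, Lipschitz as above, with $|Z_\theta|\le\Lambda$ and $\Lambda\ge1$. Put
$$
\Delta=\sup_\theta\big(|\widehat{\mathbb E}Z_\theta-\mathbb EZ_\theta|-\mathbb EZ_\theta^2/\Lambda\big)_+.
$$
For $n\le N$ independent observations, $\mathbb E\Delta\le C\Lambda d\iota/n$. For $N$ consecutive stationary transitions, $\mathbb E\Delta\le C\Lambda d\tau\iota^2/N$.

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb Ee^{\pm(Z-\mathbb EZ)/(2\Lambda)}\le e^{\mathbb EZ^2/(4\Lambda^2)}.
$$
The net argument gives the first claim. For the second, split the transitions into residue classes modulo $b+1$. Couple each class to independent observations, and use the convexity of $\Delta$ in the empirical measure. ∎

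**Lemma A.2.**

1. For a stationary chain and $0\le f\le1$, $\operatorname{Var}\sum_{k<N}f(s_k)\le4N\tau\,\mu f$.
2. For any $u$, $\operatorname{Var}_\mu u\le16\tau^2\,\mathbb E(u(s)-u(s'))^2$, where $s\sim\mu$.
3. Let $t\ge4$. Suppose a state is reached from everywhere in expected time $O(t)$, and is left with probability at most $2/t$ per step. Then the mixing time is $O(t)$.

*Proof.* For part 1, (1) bounds the covariance at lag $k$ by $2^{-\lfloor k/\tau\rfloor}\mu f$. Sum over lags.

For part 2, the operator $P^{4\tau}-\mathbf 1\mu$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\mu)$. By interpolation, its $L^2(\mu)$ norm is at most $1/2$. Hence $\mathbb E(u(s_0)-u(s_{4\tau}))^2\ge\operatorname{Var}_\mu u$. Apply the triangle inequality in $L^2$ to the $4\tau$ increments.

For part 3, Markov's inequality shows that the chain hits the state within $Ct$ steps with probability at least $1/2$. It then stays until time $Ct$ with probability at least $c$. This common mass at one state gives geometric contraction in total variation every $Ct$ steps. ∎

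**Lemma A.3 (Assouad's method).** Consider problems indexed by $\omega\in\{\pm1\}^J$. Let $\psi_1,\dots,\psi_J$ have disjoint supports, on which $\mu$ does not depend on $\omega$. Suppose $V_\omega=V_0+\omega_j\psi_j$ on the support of $\psi_j$, and $\sum_j\|\psi_j\|_\mu^2=8\epsilon^2$. Suppose also that changing one coordinate of $\omega$ changes the data law by at most $1/2$, in total variation or in KL divergence. Then every estimator has risk at least $2\epsilon^2$ for some $\omega$.

*Proof.* Pinsker's inequality reduces the KL condition to the total variation condition. Guess $\omega_j$ by the sign of $\langle\widehat V-V_0,\psi_j\rangle_\mu$. Under uniform $\omega$, this guess is wrong with probability at least $1/4$. A wrong guess costs at least $\|\psi_j\|_\mu^2$. ∎

### A.3 Proof of Lemma 3.1

Our parameters satisfy
$$
\lambda U^2\le1/100,\qquad 3\lambda U\le\beta,\qquad 0\le(\lambda-\rho)U^2\le\sqrt\beta/500.
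$$
Write $v=V(s)$, $f=f(s)=v+u$, and
$$
p(v,u)=\tfrac12v^2u^2+\tfrac23vu^3+\tfrac14u^4,\qquad \Psi(v,u)=\tfrac12u^2+\lambda p(v,u).
$$
Then $\Phi(s)=\Psi(v,u)\ge u^2/2$. The partial derivatives satisfy $p_u=u(v+u)^2$ and $p_{uu}\ge-v^2/3$.

Since $|v+\xi|=|y^*|\le U$, Taylor's theorem in the second variable gives
$$
\begin{aligned}
p(v+\xi,u-D)&\ge p(v+\xi,u)-u(f+\xi)^2D-U^2D^2/6\\
&=p+p_v\xi+\tfrac12u^2\xi^2-uf^2D-u\xi(2f+\xi)D-U^2D^2/6.
\end{aligned}
$$
Here $|2f+\xi|\le4U$, and $4U|u\xi D|\le u^2\xi^2/4+16U^2D^2$. Therefore
$$
\Psi(y^*,u-D)\ge\Phi(s)+\lambda p_v\xi-u(1+\lambda f^2)D+\tfrac13D^2+\tfrac\lambda4u^2\xi^2.\tag{3}
$$

Let $u'=f(s')-V(s')$. Clipping fixes $y^*$, so $u-D=y-y^*$ lies between $0$ and $\gamma u'$. Also $(r+\gamma x)^2\le x^2+3U$ for $|x|\le U$. Thus
$$
\begin{aligned}
\Psi(y^*,u-D)&\le\Psi(y^*,\gamma u')
=\gamma^2\int_0^{u'}x\Big(1+\lambda\big(r+\gamma(V(s')+x)\big)^2\Big)dx\\
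&\le\gamma^2(1+3\lambda U)\Phi(s')\le\gamma\Phi(s').
\end{aligned}\tag{4}
$$

Combine (3) and (4), and use
$$
\Phi(s)-\gamma\Phi(s')\ge\tfrac12\beta u^2+\gamma\big(\Phi(s)-\Phi(s')\big).
$$
Replacing $1+\lambda f^2$ by $w$ costs at most $\sqrt\beta|uD|/500\le(\beta u^2+D^2)/1000$. Since $-wu\delta=wuD-wu\xi$, the claim follows with $z=\lambda p_v-wu$. Finally, $|p_v|\le5U^2|u|$, so $|z|\le2|u|$. ∎

### A.4 Proof of Lemma 3.2

Fix $\theta$, and sum Lemma 3.1 over the window. Since $0\le\Phi\le3U^2$,
$$
Z:=\sum_k\big(w_ku_k\delta_k+\tfrac18\mathcal Q_k\big)\le\sum_k\big(-z_k\xi_k-\tfrac\lambda8u_k^2\xi_k^2\big)+3U^2.
$$
The variables $x_k=-\lambda z_k\xi_k/32$ are martingale differences. They satisfy $|x_k|\le1/2$ and $x_k^2\le\lambda^2u_k^2\xi_k^2/256$. Using $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we obtain
$$
\mathbb Ee^{\lambda Z/32}\le e\,\mathbb E\prod_k(1+x_k)=e.
$$
The net argument gives $\mathbb E\sup_\theta Z_+\le CdK\iota$.

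For a fixed unit vector $a$, the Azuma–Hoeffding inequality shows that $a^\top\widehat{\mathbb E}[w\phi\xi]$ is sub-Gaussian with variance proxy $CU^2/N$. Taking nets over $a$ and $\theta$ gives
$$
\mathbb E\sup_\theta|\widehat{\mathbb E}[w\phi\xi]|^2\le CU^2d\iota/N.
$$
As $U^2\le5K$, the lemma follows. ∎

### A.5 Proof of Theorem 3.3

If $\phi(s)^\top\theta>U$, then $\delta\le0$. If $\phi(s)^\top\theta<-U$, then $\delta\ge0$. Hence
$$
(\theta-\theta^*)^\top\phi(s)\,\delta\le u\delta
$$
on every transition.

Let $\mathbb E_k$ average over the $k$th mini-batch, and let $\Delta_k$ be given by Lemma 3.2 for $B_k$. Since $1\le w\le2$ and $\delta=\xi-D$,
$$
\mathbb E_k\langle\theta_k-\theta^*,g_k\rangle\le-\tfrac1{16}\widehat{\mathbb E}\mathcal Q+\Delta_k,\qquad
\mathbb E_k|g_k|^2\le2\Delta_k+8\widehat{\mathbb E}D^2+\tfrac4L\widehat{\mathbb E}\xi^2.
$$
Projection does not increase the distance to $\theta^*$. For $\alpha\le1/128$, it follows that
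$$
\mathbb E_k|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2-\frac{\alpha\beta}{16}\|f_{\theta_k}-V\|_{B_k}^2+3\alpha\Delta_k+\frac{4\alpha^2}L\widehat{\mathbb E}\xi^2.\tag{5}
$$
The Bellman equation gives
$$
\mathbb E[\xi^2\mid s]=\mathbb E[(y^*)^2\mid s]-V(s)^2\le2U+\mathbb E[V(s')^2\mid s]-V(s)^2.
$$
Telescoping yields $\mathbb E\widehat{\mathbb E}\xi^2\le2U+U^2/N$. Summing (5) proves part 1.

For part 2, apply Lemma A.1 to $Z_\theta=(f_\theta-V)^2$ with $\Lambda=8U^2$. Uniformly in $\theta$,
$$
\|f_\theta-V\|_\mu^2\le2\|f_\theta-V\|_{B_k}^2+2\Delta'_k,\qquad \mathbb E\Delta'_k\le CdU^2\tau\iota^2/N.
$$
Part 1 and Jensen's inequality finish the proof. ∎

### A.6 Proof of Theorem 3.4

**Construction.** For a large constant $C_1$, let $t=\lfloor\tau/C_1\rfloor$, $m=\lfloor\sqrt H/C_1\rfloor$ and $J=\lfloor d/2\rfloor$. From a hub, the chain starts an excursion with probability $1/t$, choosing its type $j\le J$ uniformly. The excursion proceeds as follows.

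1. It climbs through heights $1,\dots,m$.
2. On leaving height $m$, it draws a fair sign $\zeta$ and descends through heights $m-1,\dots,0$.
3. At height $0$, it returns to the hub with probability $1/t$ per step and otherwise stays.

Type $j$ has two features, both zero elsewhere. At height $i$, set $u_j=i/m$. Set $v_j=\zeta\gamma^i$ on the descent and $v_j=0$ on the climb. We use two reward functions.

- **Reward I** is $\zeta$ at height $0$ and zero elsewhere. Its value is $a\sum_jv_j$, where $a=(\beta+\gamma/t)^{-1}\in[t/2,t]$.
- **Reward II** is $\frac m2\sum_j(u_j(s)-\gamma u_j(s'))\in[-1,1]$. Its value is $\frac m2\sum_ju_j$.

To center the rewards, multiply all features and rewards in each excursion by a further independent fair sign. This leaves all products below unchanged. The common rescaling needed for $|\phi|\le1$ can be absorbed into the step-sizes. Lemma A.2(3) gives mixing time at most $\tau$, so both problems belong to the class.

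Let $n$ be the expected number of visits to the peak of type $j$. Then $n\ge C\tau^2$, where $C$ can be made large through the assumption on $N$. The features are orthogonal in $L^2(\mu)$, with
$$
\|u_j\|_\mu^2\ge cmn/N,\qquad \|v_j\|_\mu^2\ge tn/N.
$$

**Reduction.** Let $A=\sum\phi(s)(\phi(s)-\gamma\phi(s'))^\top$ and $\mathbf b=\sum\phi(s)r$, with sums over the buffer. Given the buffer, the mean output is $q(A)\mathbf b$, for a polynomial $q$ that does not depend on the rewards. By Jensen's inequality, it suffices to bound the error of this mean.

The matrix $A$ is block diagonal. Write its block for $(v_j,u_j)$ as
$$
A_j=\begin{pmatrix}a_{vv}&a_{vu}\\a_{uv}&a_{uu}\end{pmatrix}.
$$
Under reward I, the corresponding block of $\mathbf b$ is $(b_v,0)$, where $b_v$ counts visits to height $0$.

We claim that, with probability at least $c$,
$$
b_v\ge nt/2,\quad c\sqrt n\le|a_{uv}|\le C\sqrt n,\quad |a_{vu}|\le C\sqrt n,\quad |a_{vv}|\le Cn,\quad |a_{uu}|\le Cn/m.\tag{6}
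$$
By Lemma A.2(1) and Chebyshev's inequality, $b_v\ge nt/2$ and there are at least $n/2$ peaks, except with probability $1/100$. Next, $a_{uv}$ is $-\gamma^m$ times the sum of the signs drawn at the peaks. The Paley–Zygmund inequality gives its lower bound with conditional probability at least $3/16$.

Independence of the signs gives $\mathbb Ea_{uv}^2\le n$ and $\mathbb Ea_{vu}^2\le4(n+1)$. Also $a_{vv}\ge0$ and $\mathbb Ea_{vv}=nt/a\le2n$. A complete excursion contributes
$$
\beta\sum u_j(s)^2+\frac\gamma2\sum(u_j(s)-u_j(s'))^2\le\beta m+\frac1m\le\frac2m
$$
to $a_{uu}$. Each of the at most two incomplete excursions contributes at most $4$ in absolute value. Markov's inequality now proves (6).

**Error.** Couple the two problems on the same states, and assume (6). By Cayley–Hamilton, $q(A_j)=q_0I+q_1A_j$. Put $x=q_0+q_1a_{vv}$. The mean outputs satisfy
$$
\theta_v^{\rm I}=xb_v,\qquad \theta_u^{\rm I}=q_1a_{uv}b_v,\qquad
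\frac2m\theta_u^{\rm II}=xa_{uu}+q_1(a_{uv}a_{vu}+a_{uu}^2-a_{uu}a_{vv}).
$$
If $|\theta_v^{\rm I}|>2t$ or $|\theta_u^{\rm II}|<m/4$, one of the two problems has squared error at least $cm^3n/N\ge cm^3t^2/N$ on type $j$.

Otherwise, $|x|\le4/n$, so $|xa_{uu}|\le1/4$ for large $m$. The last identity then forces $|q_1|\ge cm/n^2$. Consequently $|\theta_u^{\rm I}|\ge cmt/\sqrt n$, although its true value is zero. The squared error is again at least $cm^3t^2/N$.

Take expectations, sum over $j$, and choose the worse reward function. ∎

### A.7 Proof of the upper bounds in Theorem 3.5

Take $U=5\tau_*$.

**Independent transitions.** For $f,f^\dagger\in\{f_\theta:|\theta|\le R\}$, let $u=f^\dagger-f$ and define
$$
\begin{aligned}
X&=u(s)r+(\gamma u(s)-u(s'))f(s'),\\
Q&=(\gamma u(s)-u(s'))^2+(1-\gamma^2)u(s)^2,\\
\widetilde Q&=Q+u(s)^2/(64G).
\end{aligned}
$$
Let $\widehat V$ minimize
$$
\mathcal L(f)=\sup_{f^\dagger}\widehat{\mathbb E}[X-\widetilde Q/8]+(\widehat{\mathbb E}f)^2/G.
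$$
We make no claim about the computational cost of this estimator.

Stationarity gives $\mathbb EX=\mathbb E[u(s)(r+\gamma f(s')-f(s))]$. Thus $\mathbb EX=0$ if $f=V$, and $\mathbb EX=\mathbb EQ/2$ if $f^\dagger=V$. By Lemma A.2(2),
$$
\mathbb EQ=2\beta\|u\|_\mu^2+\gamma\,\mathbb E(u(s)-u(s'))^2\ge\frac{\operatorname{Var}_\mu u}{32G}.\tag{7}
$$
In particular, $\mathbb E\widetilde Q\le\frac32\mathbb EQ+(\mu u)^2/(64G)$.

Since $G\le U^2$, the variable $Z=X-\widetilde Q/8$ satisfies $|Z|\le CU^2$ and $Z^2\le CU^2\widetilde Q$. Apply Lemma A.1 to $Z$ and to $(\mu f)f(s)$, with $\Lambda$ a large multiple of $U^2$. Uniformly in $f,f^\dagger$, this gives
$$
|\widehat{\mathbb E}Z-\mathbb EZ|\le\tfrac18\mathbb E\widetilde Q+\Delta,\qquad
(\widehat{\mathbb E}f)^2\ge\tfrac14(\mu f)^2-\Delta,
$$
where $\mathbb E\Delta\le CU^2d\iota/N$.

It follows that $\mathcal L(V)\le\Delta+(\widehat{\mathbb E}V)^2/G$. For arbitrary $f$, choose $f^\dagger=V$. Using $\mu V=0$ and (7),
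$$
\mathcal L(f)\ge\tfrac12\mathbb EQ-\tfrac14\mathbb E\widetilde Q+\frac{(\mu u)^2}{4G}-2\Delta
\ge\frac{\|f-V\|_\mu^2}{256G}-2\Delta.
$$
As $\mathbb E(\widehat{\mathbb E}V)^2\le U^2/N$, we obtain $\mathbb E\|\widehat V-V\|_\mu^2\le CdU^2G\iota/N$.

**Buffer.** The preceding estimator does not use the order. On a stationary trajectory, Lemmas A.1 and A.2(1) multiply its bound by at most $C\tau\iota$. For $\tau\le\sqrt H$, this gives error $\tilde O(d\tau^5/N)$.

For $\tau\ge\sqrt H$, run prioritized Algorithm 1 on a fixed buffer. Theorem 3.3 gives error $\tilde O(d\tau H^2/N)$ for polynomially large $T$ and $L$.

**Trajectory.** For $\tau\ge H$, use the buffer estimator. For $\tau\le H$, extract $n=\lfloor N/(2b)\rfloor$ segments of length $b$, separated by gaps of length $b$. Couple them to independent segments, at a cost of $CU^2/N$ in risk.

Let $Y$ be the discounted reward sum of a segment starting at $s$. Fit $f_\theta(s)$ to $Y$ by least squares, and call the result $f_{\widehat\theta}$. We have $|Y|\le b$. The variable $\widetilde Y=Y+\gamma^bP^bV(s)$ has conditional mean $V(s)$, and (1) gives $|\widetilde Y-Y|\le2U/N^2$.

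For $Z_\theta=(f_\theta(s)-\widetilde Y)^2-(V(s)-\widetilde Y)^2$, it follows that
$$
\mathbb EZ_\theta=\|f_\theta-V\|_\mu^2,\qquad \mathbb EZ_\theta^2\le Cb^2\,\mathbb EZ_\theta,\qquad \widehat{\mathbb E}Z_{\widehat\theta}\le CU^2/N^2.
$$
Lemma A.1, applied to segments, bounds the risk by $Cb^2d\iota/n=\tilde O(d\tau^3/N)$. ∎

### A.8 Proof of the lower bounds in Theorem 3.5

Let $J=d-1$ and $t=\lfloor\tau/C_1\rfloor$. Each construction has mixing time $O(t)$, with a constant independent of $C_1$. We fix $C_1$ so that this is at most $\tau$, and then take $\tau_*$ sufficiently large. Dividing the features by $\sqrt2$ ensures $|\phi|\le1$ and leaves $|\theta^*|\le dH$. Until the last step, assume $\tau\le H$.

**A walk with a hidden direction.** For $3\le m\le t$, take a hub and states $(j,\sigma,i)$, where $j\le J$, $\sigma=\pm1$ and $1\le i<m$. Positions $0$ and $m$ both mean the hub.

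From $(j,\sigma,i)$, move to position $i\pm1$ with probability $(2\pm\sigma)/16$. From the hub, enter $(j,\sigma,1)$ with probability $(2+\sigma)/(32Jt)$, and enter $(j,\sigma,m-1)$ with probability $(2-\sigma)/(32Jt)$. Otherwise stay.

The stationary weights are proportional to $t$ at the hub and $1/(2J)$ elsewhere. The drift is $\sigma/8$, so the expected time to reach the hub is at most $8m$.

Set $u_i=\sin(2\pi i/m)$. Then $\sum_iu_i=0$ and $\sum_iu_i^2=m/2$. The expected increment of $u$ at $(j,\sigma,i)$ is
$$
-\chi u_i+\sigma g_i,\qquad \chi=\frac{1-\cos(2\pi/m)}4\le\frac5{m^2},\qquad g_i=\frac{u_{i+1}-u_{i-1}}{16},\tag{8}
$$
with $|g_i|\le1/m$. At the hub, the contribution of each $j$ to the expected increment is zero, because $u_{m-1}=-u_1$.

**Buffer and trajectory: construction.** Take $m=t$. At each non-hub state $x=(j,\sigma,i)$, use $1/t$ of the holding probability to start a detour. Draw a sign $\zeta$ with mean $\nu(x)$, visit states $(x,\zeta,1),\dots,(x,\zeta,t)$, and return to $x$. Each transition out of a detour state pays $\zeta$. All other rewards are zero.

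We choose $\nu$ so that the value is zero at the hub and
$$
V_\omega(x)=h\omega_ju_i,\qquad
V_\omega(x,\zeta,l)=\zeta\sum_{k=0}^{t-l}\gamma^k+\gamma^{t-l+1}h\omega_ju_i.\tag{9}
$$
Put $a=\sum_{k<t}\gamma^k\in[t/2,t]$. By (8), the Bellman equation at $x$ holds exactly when
$$
\nu(x)=\frac{h\omega_jt}{\gamma a}\Big(\big(\beta+\gamma\chi+\gamma\beta a/t\big)u_i-\gamma\sigma g_i\Big).
$$
The other Bellman equations are immediate. Thus
$$
\nu(x)=\omega_j(\nu_i^0+\sigma\nu_i^1),\qquad |\nu_i^0|\le Ch/G,\qquad |\nu_i^1|\le Ch/t.\tag{10}
$$

For each $j$, take the coefficient of $h\omega_j$ in (9) as a feature. Add one feature equal to $t^{-1}\zeta\sum_{k=0}^{t-l}\gamma^k$ on detours and zero elsewhere. These $d$ features represent every $V_\omega$, and none depends on $\sigma$.

All states $x$ have the same stationary mass $p\asymp1/(Jt)$, independently of $\omega$. The mean reward is zero because $\sum_{\sigma,i}\nu(j,\sigma,i)=0$. Lemma A.2(3) gives mixing time $O(t)$.

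Choose $h$ by $Jpmh^2=8\epsilon^2$. Then $h\asymp\epsilon$ and $|\nu|\le1/2$. We apply Lemma A.3 with $\psi_j=hu_i$ on the non-detour states of type $j$.

**Buffer and trajectory: information.** Call the state sequence with detour signs erased the *skeleton*. Its law does not depend on $\omega$. Given the skeleton, the signs are independent with means (10). The KL divergence between signs with means $\nu,\nu'\in[-1/2,1/2]$ is at most $2(\nu-\nu')^2$.

Put $n=N/(Jt)$, and change one coordinate $\omega_j$. The expected number of detours of type $j$ that meet the window is $O(n+1)$. The divergence between the full trajectory laws is therefore at most $C(n+1)h^2/t^2$. This is at most $1/2$ when $N\le cJt^3/\epsilon^2$, which proves the trajectory bound.

For the buffer, reveal the following information:

- the skeleton;
- the signs of the at most two incomplete detours;
- for each $(j,i)$, the sum of the signs of the complete detours, pooled over $\sigma$.

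These determine the multiset of observations, because the observations in a complete detour depend only on $(j,i,\zeta)$.

Let $n_{i,\sigma}$ count the complete detours from $(j,\sigma,i)$. At each $i$, pair as many detours of opposite directions as possible. Under the two values of $\omega_j$, a pair has means
$$
(\nu_i^0+\nu_i^1,\ \nu_i^0-\nu_i^1)
\quad\text{and}\quad
(-\nu_i^0-\nu_i^1,\ -\nu_i^0+\nu_i^1).
$$
Only the sum is revealed, so we may swap the entries of the second pair. The corresponding means then differ by just $2\nu_i^0$. Data processing gives
$$
\mathrm{KL}\le C\frac{nh^2}{G^2}+C\frac{h^2}{t^2}\Big(1+\sum_i\mathbb E|n_{i,+}-n_{i,-}|\Big).\tag{11}
$$

The number of detours started at a given $x$ has mean $Np/t$, the same for both directions. It equals $1/t$ times the number of visits to $x$, plus a martingale of variance at most $Np/t$. By Lemma A.2(1), its variance is at most $CNp/t\le Cn/t$. At most one detour started in the window is incomplete. The sum in (11) is therefore at most $C\sqrt{tn}+1$.

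Suppose $nh^2/G^2\le\eta$. Since $G\le Ct^2$ and $h\le Ct^{-1/2}$,
$$
\mathrm{KL}\le C\eta+C\sqrt\eta\,\frac{hG}{t^{3/2}}+C\frac{h^2}{t^2}\le C\big(\eta+\sqrt\eta+t^{-3}\big).
$$
This is at most $1/2$ for a small constant $\eta$ and large $t$. Lemma A.3 gives $N_{\rm buf}\ge cJtG^2/\epsilon^2$.

**Independent transitions: construction.** Return to the walk without detours, now with $m=\lfloor\sqrt G/C_1\rfloor$. Attach a sign $\zeta$ to every state, including the hub. Use $1/t$ of the holding probability to flip this sign without moving. We will arrange that
$$
V_\omega=a\zeta+h\omega_ju_i,\qquad a=t/16,
$$
where the second term is absent at the hub. The features are $\zeta$ and, for each $j$, the function $u_i$ restricted to type $j$.

Let $p\asymp1/(Jt)$ be the stationary mass of $(j,\sigma,i)$, and choose $Jpmh^2=8\epsilon^2$. Since $t\le G$, we have $h\le m/8$ for large $G$. Define
$$
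F_i=\frac{h(\beta+\gamma\chi)}{2\gamma a}\sum_{l=1}^iu_l.
$$
Then $F_0=F_{m-1}=0$, and
$$
|F_i|\le\frac{Chm}{Gt},\qquad |F_i-F_{i-1}|\le\frac{Ch}{Gt}.\tag{12}
$$
At $(j,\sigma,i,\zeta)$, add $\omega_j\zeta F_i$ to the probability of moving up. Subtract $\omega_j\zeta F_{i-1}$ from that of moving down, and subtract $\omega_j\zeta(F_i-F_{i-1})$ from that of flipping.

This perturbation is antisymmetric and has zero row sums. It involves only states of equal stationary mass, so it preserves the stationary distribution. For large $\tau$, the bounds in (12) are at most $1/32$ and $1/(2t)$, respectively. The kernel is then valid, and its drift in direction $\sigma$ is at least $1/16$. Each stay at the hub has a constant probability of a sign flip. Lemma A.2(3), applied to the hub with sign $+1$, gives mixing time $O(t)$.

The required mean reward is $\bar r=V_\omega-\gamma P_\omega V_\omega$. Put $e_i=F_i(u_{i+1}-u_i)+F_{i-1}(u_i-u_{i-1})$. By (8),
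$$
P_\omega V_\omega-V_\omega=-\frac{2a}t\zeta+h\omega_j(-\chi u_i+\sigma g_i)+2a\omega_j(F_i-F_{i-1})+h\zeta e_i.
$$
The definition of $F_i$ therefore yields
$$
\bar r=\zeta\big(\beta a+2\gamma a/t-\gamma he_i\big)-\gamma h\omega_j\sigma g_i.\tag{13}
$$
At the hub, $\bar r=\zeta(\beta a+2\gamma a/t)$.

For large $\tau$, we have $|\bar r|\le1/2$, and every holding probability is at least $1/2$. On a holding transition, pay a random sign whose mean is $\bar r$ divided by the holding probability. Pay zero otherwise. The value is then $V_\omega$, and the stationary mean reward is $\beta\mu V_\omega=0$.

**Independent transitions: information.** Reveal everything in a transition except $\sigma$. Given the revealed starting state, $\sigma$ is uniform. The holding probability depends on neither $\sigma$ nor $\omega$. By (13), the reward law on holding transitions is therefore independent of $\omega$.

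Only moves and flips distinguish the problems. Bounding KL by the chi-squared divergence and using (12), changing $\omega_j$ gives
$$
\mathrm{KL}\le CNpm\Big(\frac{h^2m^2}{G^2t^2}+\frac{h^2}{G^2t}\Big)\le\frac{CN\epsilon^2}{JGt^2}.
$$
Lemma A.3 gives $N_{\rm iid}\ge cJt^2G/\epsilon^2$.

To allow observed states, replace every state by $M$ copies, and let each transition choose a fresh uniform copy. Randomly permute the labels of the $2M$ copies sharing $(j,i,\zeta)$. Except with probability $O(N^2/M)$, all observed copies are distinct, and their labels carry no further information. Letting $M$ grow proves the same lower bound.

**The case $\tau>H$.** The i.i.d. bound follows from the case $\tau=\lfloor H\rfloor$, since the class grows with $\tau$.

For the other two models, take a hub and states $(j,\pm)$. Enter each from the hub with probability $\eta/(2Jt)$, return with probability $1/t$, and otherwise stay. The reward at $(j,\pm)$ is $\pm\omega_j$, and it is zero at the hub. The mean reward is zero, the mixing time is $O(t)$, and
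$$
V_\omega(j,\pm)=\pm\omega_j(\beta+\gamma/t)^{-1}
$$
has magnitude of order $H$. The features $\mathbf 1_{(j,+)}-\mathbf 1_{(j,-)}$ represent this value function.

Choose $\eta\asymp\epsilon^2/H^2$ to meet the normalization in Lemma A.3. Changing $\omega_j$ affects the data only if type $j$ is visited. This has probability at most $(\eta/J)(1+N/t)$, which is at most $1/2$ for $N\le cJtH^2/\epsilon^2$. Hence $N_{\rm buf}\ge N_{\rm traj}\ge cd\tau H^2/\epsilon^2$. ∎
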